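# The Limits of Changing Coordinates in Interval Prediction for LPV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice of coordinates in interval prediction is studied for continuous-time polytopic systems whose parameters are unmeasured and vary arbitrarily. Any number of linear coordinates, constant or time-varying, is allowed. For the predictor of Leurent, Efimov, Raïssi and Perruquetti, with a given centre and given vertices, stabilizing coordinates are shown to exist if and only if an explicit first-moment Lyapunov exponent is negative. In that case the limiting intervals are identified, and constant coordinates approach them uniformly in time. For a box of parameters, an exponent of the same form is the best growth rate of all recursive predictors that use only elementwise bounds on the transformed state matrix. For an irreducible polytope, such predictors can approach the true growth rate only if one vertex dominates the plant in the order of a cone, up to a uniform rotation. For irreducible boxes this condition is also sufficient. The results are applied to lane keeping.

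## I. Introduction

A planner that has to avoid every possible trajectory of an uncertain system needs enclosures that stay small over its horizon. For linear parameter-varying (LPV) systems, Leurent, Efimov, Raïssi and Perruquetti [1] proposed an interval predictor, with sufficient stability conditions in the form of linear matrix inequalities (LMIs). It was later used for predictive control [2]. A predictor has no gain to tune, so its main design freedom is the choice of coordinates. That choice is left open in [1], and an eigenbasis is used in the application.

Constant, time-varying and dimension-increasing transformations are standard tools for making a system cooperative [3]–[6]. For known matrices, the tightest interval estimator was found by Bako and Andrieu [7]. The closest work on uncertain matrices is that of Haimovich and Seron [8]. They seek a square complex transformation after which an elementwise majorant of a switched system is Hurwitz, and place this property between simultaneous triangularizability and quadratic stability. On the other hand, every exponentially stable polytopic system has redundant coordinates in which each vertex is diagonally dominant [9]. These results do not say how much an elementwise predictor loses in the best coordinates, or when it loses nothing.

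This paper addresses both questions. Theorem 1 determines the best stability threshold and the best intervals of the predictor of [1] over all linear coordinates, for a given centre and given vertices. Theorem 2 determines the best growth rate of all recursive elementwise predictors when the parameters range over a box. Theorem 3 is a converse to design by monotone systems theory: for an irreducible plant, the loss can vanish only if the plant already has a dominating monotone vertex, up to rotation. For an arbitrary polytope, it follows that the loss is bounded away from zero whenever the worst growth rate is not attained by a constant vertex.

Several tools are borrowed. Our exponent is a continuous-time version of the 1-radius, for which Protasov constructed extremal norms and invariant bodies [10]. Extremal trajectories are used as in Barabanov's theory [11]. Theorem 3 is modelled on the equality case of Wielandt's comparison theorem [12].

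## II. Preliminaries

Inequalities and the operations $M^+=\max\{M,0\}$, $M^-=M^+-M$ and $|M|$ are elementwise. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\mathbf 1$ for the vector of ones, and $\alpha(M)$ for the largest real part of an eigenvalue of $M$. The support function of a set $X$ is $h_X(p)=\sup_{x\in X}p^\top x$. A *cone* is always closed, convex, pointed and nonzero.

### A. Nonnegative systems

A matrix is Metzler if its off-diagonal entries are nonnegative.

**Lemma 1** [13]. *The transition matrix of a locally bounded measurable Metzler matrix $G(t)$ is nonnegative in forward time. For a constant Metzler $G$, we have $\alpha(G)<\gamma$ if and only if $Gu<\gamma u$ for some $u>0$.*

### B. Two growth rates

The growth rate of a polytope $\mathcal P\subset\mathbb R^{n\times n}$ is
$$\lambda(\mathcal P)=\lim_{t\to\infty}t^{-1}\log\sup\|\Phi(t,0)\|,$$
where $\Phi$ ranges over the transition matrices of measurable signals $A(t)\in\mathcal P$. The polytope is *irreducible* if its matrices have no common nontrivial invariant subspace. In a suitable basis, any polytope is block triangular with irreducible diagonal blocks, and $\lambda(\mathcal P)$ is the largest of their growth rates. Blocks attaining it are called *leading*.

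Given $A_0,\Delta_1,\dots,\Delta_N$, consider the products
$$W=e^{A_0(t-s_k)}\Delta_{i_k}e^{A_0(s_k-s_{k-1})}\cdots\Delta_{i_1}e^{A_0s_1}.$$
The notation $\int\varphi(W)\,d\mu_t$ means summation over all $k\ge0$ and $i_1,\dots,i_k$, and integration over $0<s_1<\dots<s_k<t$. The function $\kappa(t)=\int\|W\|\,d\mu_t$ is submultiplicative and lies between $\|e^{A_0t}\|$ and $e^{(\|A_0\|+\sum\|\Delta_i\|)t}$. Hence
$$\Lambda=\Lambda(A_0;\Delta_1,\dots,\Delta_N):=\lim_{t\to\infty}\frac{\log\kappa(t)}t=\inf_{t>0}\frac{\log\kappa(t)}t\tag{1}$$
is finite. Equivalently, $\Lambda-N$ is the first-moment Lyapunov exponent of $\dot x=A_0x$ with resets $x\mapsto\Delta_ix$ driven by $N$ independent unit-rate Poisson processes.

## III. Problem statement

Consider the system
$$\dot x=A(\theta(t))x+Bd(t),\qquad x\in\mathbb R^n.\tag{2}$$

**Assumption 1.** The matrix $A(\theta(t))$ is an unknown measurable signal in $\mathcal P=\operatorname{conv}\{A_0+\Delta_1,\dots,A_0+\Delta_N\}$, with $A_0$ and $\Delta_i$ given.

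**Assumption 2.** We have $x(0)\in X_0=[\underline x_0,\overline x_0]$ and $d(t)\in\mathcal D(t)=[\underline d(t),\overline d(t)]$, with known, bounded and measurable endpoints.

Coordinates $z=T(t)x\in\mathbb R^m$ are *admissible* if $T$ is locally Lipschitz, has rank $n$, and comes with locally bounded measurable matrices $M_i(t)$ such that
$$\dot T+TA_0=M_0T,\qquad T\Delta_i=M_iT,\qquad M_0\text{ is Metzler}.$$
They are *constant* if all these matrices are. Put $M_\pm=\sum_{i\ge1}M_i^\pm$. In these coordinates the predictor of [1] reads
$$\begin{aligned}
\dot{\underline z}&=M_0\underline z-M_+\underline z^--M_-\overline z^++(TB)^+\underline d-(TB)^-\overline d,\\
\dot{\overline z}&=M_0\overline z+M_+\overline z^++M_-\underline z^-+(TB)^+\overline d-(TB)^-\underline d.
\end{aligned}\tag{3}$$
It starts from the interval hull of $T(0)X_0$ and provides the enclosure
$$\hat X(t)=\{x:\underline z(t)\le T(t)x\le\overline z(t)\}.\tag{4}$$
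Constant coordinates with $m=n$ are the similarity transformations considered in [1].

### A. The goal

We want to know when some coordinates make (3) input-to-state stable (ISS), and how small (4) can then be. We also ask when any recursive predictor based on elementwise bounds can approach the rate $\lambda(\mathcal P)$.

### B. A motivating example

Let
$$A(\theta)=\begin{bmatrix}-a&1+\theta\\1-\theta&-a\end{bmatrix},\qquad|\theta|\le1.\tag{5}$$
This plant is cooperative. Its growth rate is $1-a$, as the function $\|x\|^2$ and the choice $\theta=0$ show. Bounding its entries separately gives the rate $2-a$. We will see that other coordinates remove part of this loss, and that none remove all of it.

## IV. The best coordinates for the predictor

Define compact convex sets $X(t)$ by
$$X(t)=e^{A_0t}X_0+\int_0^te^{A_0(t-s)}\Big(\sum_i\Delta_i\operatorname{conv}\big(\{0\}\cup X(s)\big)+B\mathcal D(s)\Big)ds.\tag{6}$$
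Here each uncertain term acts on its own copy of the state. For $h(t,\cdot)=h_{X(t)}$, equation (6) means
$$\begin{aligned}
h(t,p)&=h_{X_0}(e^{A_0^\top t}p)+\int_0^tf(s,e^{A_0^\top(t-s)}p)\,ds,\\
f(s,p)&=\sum_ih(s,\Delta_i^\top p)^++h_{\mathcal D(s)}(B^\top p).
\end{aligned}\tag{7}$$
This is a Volterra equation with a Lipschitz right-hand side. Its Picard iterates from $h=0$ are support functions, and they converge locally uniformly to the unique solution.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Lambda$ be given by (1).*

*(a) In all admissible coordinates, $X(t)\subset\hat X(t)$ for every $t\ge0$. If $X_0=[-\mathbf 1,\mathbf 1]$ and $\mathcal D=\{0\}$, then $X(t)$ contains a point of norm at least $e^{\Lambda t}/n$.*

*(b) For every $\gamma>\Lambda$ there are constant admissible coordinates in which $G=M_0+\sum_{i\ge1}|M_i|$ satisfies $\alpha(G)<\gamma$. The predictor (3) is ISS in some constant admissible coordinates if and only if $\Lambda<0$.*

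*(c) Let $\Lambda<0$ and $\eta>0$. There are constant admissible coordinates, with $G$ Hurwitz, in which the endpoints of the interval hulls of $\hat X(t)$ and $X(t)$ differ by at most $\eta$. This holds for all $t\ge0$ and all data $\underline x_0,\overline x_0,\underline d,\overline d$ with entries in $[-1,1]$.*

*Proof.* First, we prove (a). Let $X^k$ be the Picard iterates, starting from $\{0\}$, and put $Y^k=\operatorname{conv}(\{0\}\cup X^k)$. Suppose that $TY^k\subset[-\underline z^-,\overline z^+]$ at all times, as is true for $k=0$. Every point of $X^{k+1}(t)$ is reached by a solution of
$$\dot x=A_0x+\sum_i\Delta_iy_i+Bd,\qquad x(0)\in X_0,\quad y_i(s)\in Y^k(s),\quad d(s)\in\mathcal D(s).$$
Then $z=Tx$ satisfies $\dot z=M_0z+\sum M_iTy_i+TBd$, and
$$-M_+\underline z^--M_-\overline z^+\le\sum_iM_iTy_i\le M_+\overline z^++M_-\underline z^-.$$
Lemma 1 gives $\underline z\le z\le\overline z$. Thus $X^{k+1}\subset\hat X$ and the induction continues. In the limit, $X\subset\hat X$.

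For the stated symmetric data all iterates of (7) are nonnegative, so $h(t,p)=\int\|W^\top p\|_1\,d\mu_t$. Summing over the standard basis gives $\sum_kh(t,e_k)\ge\kappa(t)\ge e^{\Lambda t}$.

Second, we construct the coordinates. Subtracting $\gamma I$ from $A_0$ reduces (b) to the case $\Lambda<\gamma=0$. Then
$$\nu(p)=\int_0^\infty\!\!\int\|W^\top p\|\,d\mu_t\,dt$$
is a norm. Separating the leftmost factors of $W$ gives
$$\nu(p)=\int_0^\infty\Big(\|e^{A_0^\top s}p\|+\sum_i\nu(\Delta_i^\top e^{A_0^\top s}p)\Big)ds.$$
Consequently, uniformly on $S=\{\nu=1\}$ as $\tau\downarrow0$,
$$\frac{\nu(p+\tau A_0^\top p)-1}{\tau}+\sum_i\nu(\Delta_i^\top p)=-\|p\|+O(\tau).\tag{8}$$

Subdivide the orthants into finitely many simplicial cones, each meeting $S$ in a set of $\nu$-diameter at most $\tau^2\le1/2$. Let $p_1,\dots,p_m\in S$ generate their edges. Expand any vector as $q=\sum a_k(q)p_k$ with $a_k(q)\ge0$, using the generators of a cone that contains it.

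For $q\in S$, the sum $a=\sum a_k(q)$ satisfies
$$|1-a|=\nu\Big(\sum_k a_k(q)(p_k-q)\Big)\le a\tau^2,$$
so $a\le2$. Hence, for every positively homogeneous $\varphi$ that is $\ell$-Lipschitz with respect to $\nu$, and every $q$,
$$\Big|\sum_ka_k(q)\varphi(p_k)-\varphi(q)\Big|\le4\ell\tau^2\nu(q).\tag{9}$$

Let $T$ have rows $p_j^\top$, and set
$$(M_i)_{jk}=a_k(\Delta_i^\top p_j),\qquad(I+\tau M_0)_{jk}=a_k(p_j+\tau A_0^\top p_j).$$
These coordinates are admissible and $M_-=0$. By (8), and (9) with $\varphi=\nu$, there is $c>0$ such that
$$G\mathbf 1\le-c\mathbf 1\quad\text{for all small }\tau.\tag{10}$$
Thus $G$ is Hurwitz.

In any constant admissible coordinates, $u=|\underline z|+|\overline z|$ satisfies $\dot u\le Gu+|TB|(|\underline d|+|\overline d|)$ almost everywhere. So a Hurwitz $G$ implies ISS. Conversely, ISS forces $\hat X(t)$ to shrink to the origin when $\mathcal D=\{0\}$, and then $\Lambda<0$ by (a). This proves (b).

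Third, we show that these coordinates prove (c). Below, $C$ and $C_\delta$ do not depend on $t$, $\tau$ or the data. Iterating (7) gives
$$|h(t,p)|\le C\Big(\kappa(t)+\int_0^t\kappa\Big)\|p\|.$$
Since $\Lambda<0$, the functions $h(t,\cdot)$ and $f(t,\cdot)$ are uniformly Lipschitz. By (7), $\partial_th=\nabla h\cdot A_0^\top p+f$ for almost every $(t,p)$.

Take a smooth probability density $\chi$ on matrices, supported in $\|Q-I\|\le\delta<1/2$, and put
$$\tilde h(t,p)=\int h(t,Qp)\chi(Q)\,dQ.$$
This function is positively homogeneous and uniformly Lipschitz in $p$, and $|\tilde h-h|\le C\delta\|p\|$. For $p\ne0$, the vector $Qp$ has a density that depends smoothly on $p$. So the second $p$-derivatives of $\tilde h$ are bounded near $S$ by some $C_\delta$. Since $\|A_0^\top Q-QA_0^\top\|\le C\delta$, averaging the equation for $h$ gives, for each $p\in S$ and almost every $t$,
$$|\partial_t\tilde h-\nabla\tilde h\cdot A_0^\top p-f|\le C\delta.$$

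Set $\xi_j(t)=\tilde h(t,p_j)$. Taylor's formula, and (9) applied to $\tilde h$ and $\tilde h^+$, give
$$|(M_0\xi)_j-\nabla\tilde h(t,p_j)\cdot A_0^\top p_j|\le C_\delta\tau,\qquad|(M_i\xi^+)_j-h(t,\Delta_i^\top p_j)^+|\le C(\delta+\tau^2).$$
The input term in the equation for $\overline z_j$ is $h_{\mathcal D(t)}(B^\top p_j)$, and $\overline z_j(0)=h(0,p_j)$. Therefore $e=\overline z-\xi$ satisfies
$$\tfrac{d}{dt}|e|\le G|e|+(C\delta+C_\delta\tau)\mathbf 1,\qquad|e(0)|\le C\delta\mathbf 1.$$
By (10), choosing first $\delta$ and then $\tau$ makes $\sup_{t,j}|\overline z_j(t)-h(t,p_j)|$ arbitrarily small. The vectors $\pm e_k/\nu(e_k)$ are among the $p_j$, so (c) follows. ∎

**Remark 1.** The LMIs of [1, Theorem 1] are feasible whenever $G$ is Hurwitz, by the usual argument for diagonal Riccati inequalities [14]. In the notation of [1], the matrix $H=\mathcal A+|R_+|+|R_-|$ is then Hurwitz, so take $u,w>0$ with $Hu<0$ and $H^\top w<0$. Define diagonal $P$ and $\Sigma$ by $Pu=w$ and $\Sigma u=(|R_+|+|R_-|)^\top w+\epsilon\mathbf 1$. Put $Q_\pm=-\Sigma$, $Q=\Sigma+\epsilon I$ and $Z_\pm=\Psi_\pm=\Psi=0$.

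For small $\epsilon>0$, the leading $3\times3$ block part of $\Upsilon$, with $|R_\pm|$ in place of $R_\pm$, is a symmetric Metzler matrix that maps $(u,u,u)$ to a negative vector. It is therefore negative definite, and so is the original block part. A large $\Gamma$ completes the solution. Hence those LMIs are feasible in some constant admissible coordinates exactly when $\Lambda<0$.

For rank-one uncertainty, the criterion reduces to the spectral test known from $\ell_1$ robust control [15].

**Corollary 1.** *Let $\Delta_i=b_ic_i^\top\ne0$ for all $i$. Then $\Lambda<0$ if and only if $A_0$ is Hurwitz and the matrix with entries $H_{ij}=\int_0^\infty|c_i^\top e^{A_0t}b_j|\,dt$ has spectral radius less than one.*

*Proof.* By (1), $\Lambda<0$ is equivalent to integrability of $\kappa$, which requires $A_0$ to be Hurwitz. In that case
$$\int_0^\infty\kappa\,dt=\int_0^\infty\|e^{A_0t}\|\,dt+\sum_{k\ge0}u^\top H^kw,$$
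where $u_i=\int_0^\infty\|e^{A_0t}b_i\|\,dt>0$ and $w_i=\int_0^\infty\|e^{A_0^\top t}c_i\|\,dt>0$. ∎

## V. The loss caused by an interval inclusion

We now leave the particular form (3). An *interval model* of a polytope $\mathcal P$ consists of a locally Lipschitz $T(t)\in\mathbb R^{m\times n}$ of rank $n$ and locally bounded measurable matrices $\underline M(t)\le\overline M(t)$. For almost every $t$, each $A\in\mathcal P$ must satisfy $\dot T+TA=MT$ for some $M\in[\underline M,\overline M]$. The matrix $M$ need not depend affinely on $A$. The *majorant* of the model is the Metzler matrix with entries
$$G_{jj}=\overline M_{jj},\qquad G_{jk}=\max\{|\underline M_{jk}|,|\overline M_{jk}|\}\quad(j\ne k).$$

To measure growth, take $d=0$ and $X_0=[-\mathbf 1,\mathbf 1]$. A *recursive elementwise predictor* produces absolutely continuous boxes $[\underline z(t),\overline z(t)]$ that contain $T(0)X_0$ initially and are forward invariant for every equation $\dot z=M(t)z$ with $\underline M\le M\le\overline M$. Both predictors discussed in [1] are of this kind. For (3), the interval matrix is $[M_0-M_-,M_0+M_+]$.

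Let $\Lambda^*(\mathcal P)$ be the infimum, over all models and all such predictors, of
$$\limsup_{t\to\infty}t^{-1}\log\max_{x\in\hat X(t)}\|x\|.$$
Clearly $\Lambda^*(\mathcal P)\ge\lambda(\mathcal P)$. We call $\mathcal P$ *lossless* if equality holds.

**Lemma 2.** *For a given model, the smallest such boxes are $[-r,r]$, where $\dot r=Gr$ and $r(0)=|T(0)|\mathbf 1$.*

*Proof.* These boxes are invariant because $\frac d{dt}|z|\le G|z|$. For any other predictor, put $u=\min\{\overline z,-\underline z\}$. The boxes $[-u,u]$ are invariant by symmetry, and $u(0)\ge r(0)$. For each $j$, some vertex with $z_j=u_j$ and some admissible $M$ give $\dot z_j=(Gu)_j$. Thus $\dot u\ge Gu$ almost everywhere, and $u\ge r$ by Lemma 1. ∎

The next lemma turns any predictor into a single norm on the original state space.

**Lemma 3.** *For each $\gamma>\Lambda^*(\mathcal P)$ there is a norm $v$ with the following property. If $C(t)$ and finitely many $D_i(t)$ are measurable and $C+\sum_i[-1,1]D_i\subset\mathcal P$, then every solution of $\dot y=Cy$ satisfies*
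$$e^{-\gamma t}v(y(t))+\int_0^te^{-\gamma s}\sum_iv(D_i(s)y(s))\,ds\le v(y(0)).\tag{11}$$

*Proof.* After a shift, assume $\gamma=0$. By Lemma 2 there are a model and $t_0>0$ such that $|T(t_0)x|\le r(t_0)$ implies $|x|\le\mathbf 1/n$. Linear programming duality gives $L$ with $LT(t_0)=I$ and $|L|r(t_0)\le\mathbf 1/n$.

Solve $\dot w=-G^\top w$ on $[0,t_0]$ with $w(t_0)=|L|^\top\mathbf 1$. Then $w\ge0$, and $w^\top r$ is a constant not exceeding one. So $V(s,y)=w(s)^\top|T(s)y|$ satisfies
$$V(0,y)\le\|y\|_\infty\le V(t_0,y).$$

Put $z(s,t)=T(s)y(t)$ and $\partial=\partial_s+\partial_t$. Fix $j$ and choose $\sigma=\pm1$ with $\sigma z_j=|z_j|$. Almost everywhere, $\partial|z_j|=\sigma\,\partial z_j$. Choose signs $\epsilon_i$ with $\sigma\epsilon_i(TD_iy)_j\ge0$, and let $M$ represent $C+\sum\epsilon_iD_i\in\mathcal P$ at time $s$. Then
$$\partial|z_j|+\sum_i|(TD_iy)_j|=\sigma(Mz)_j\le(G|z|)_j.$$
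Multiplying by $w_j$ and summing yields
$$\partial V(s,y(t))+\sum_iV(s,D_iy(t))\le0.$$
Integration in both variables gives (11) for the norm $v=\int_0^{t_0}V(s,\cdot)\,ds$. ∎

**Theorem 2.** *For a box $\mathcal Z=A_0+\sum_{i=1}^N[-1,1]\Delta_i$, we have $\Lambda^*(\mathcal Z)=\Lambda(A_0;\Delta_1,\dots,\Delta_N)$. Constant models approach the infimum.*

*Proof.* The coordinates of Theorem 1(b), with the bounds $M_0\pm\sum|M_i|$, form a model of $\mathcal Z$ with majorant $G$. Hence $\Lambda^*\le\Lambda$.

For $\gamma>\Lambda^*$, take $v$ from Lemma 3. Let $U_k(t,y)$ be the part of $\int v(Wy)\,d\mu_t$ that comes from products with fewer than $k$ factors $\Delta_i$. Then $U_0=0$ and
$$U_{k+1}(t,y)=v(e^{A_0t}y)+\int_0^t\sum_iU_k(t-s,\Delta_ie^{A_0s}y)\,ds.$$
Induction with (11) gives $U_k(t,y)\le e^{\gamma t}v(y)$ for all $k$. Thus $\Lambda\le\gamma$. ∎

**Example** (continued). In the coordinates $(x_1+x_2,\,x_1-x_2)$, the box (5) has $A_0=\operatorname{diag}(1-a,-1-a)$ and $\Delta_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Every product $W$ has one nonzero entry per row, so
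$$\int|W|\,d\mu_t=\exp\left(t\begin{bmatrix}1-a&1\\1&-1-a\end{bmatrix}\right),\qquad\Lambda^*=\sqrt2-a.$$
For $1<a<\sqrt2$ the plant is cooperative and stable, yet every recursive elementwise predictor diverges in all linear coordinates.

We now identify the structure that losslessness requires. Call an irreducible polytope *ordered* if there are a vertex $A_*$, a cone $K$, and a matrix $\Omega$ commuting with the polytope, with $\Omega^2=-\omega^2I$ for some $\omega\ge0$, such that
$$(A_*-A)K\subset K,\qquad e^{t\left(\frac{A_*+A}2-\Omega\right)}K\subset K\tag{12}$$
for all $A$ in the polytope and all $t\ge0$.

If $\omega=0$, irreducibility gives $\Omega=0$. A nonzero $\Omega$ describes a uniformly rotating frame, as in [3]. When $\Omega=0$ and $K=\mathbb R^n_+$, condition (12) says that the elementwise majorant of the polytope is one of its vertices.

**Theorem 3.** *(a) If a polytope $\mathcal P$ is lossless, then each of its leading blocks is ordered, and $\lambda(\mathcal P)=\alpha(A)$ for some vertex $A$ of $\mathcal P$.*

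*(b) An irreducible box is lossless if and only if it is ordered.*

*Proof.* For (a), shift so that $\lambda=\Lambda^*=0$. Let $A_1,\dots,A_N$ be the vertices. We use Lemma 3 only for
$$D_i=\tfrac12\beta_i(A(t)-A_i),\qquad C=A(t)-\sum_iD_i,\tag{13}$$
where $A(t)\in\mathcal P$, $\beta_i\ge0$ and $\sum\beta_i\le1$. These matrices satisfy its hypothesis by convexity.

*Step 1: a critical norm.* For the families (13), inequality (11) passes to invariant subspaces and to quotient norms. It therefore holds on a leading block for every $\gamma>0$. We keep the notation $\mathcal P$, $A_i$ and $\mathbb R^n$ for this block.

Normalize the norms to have maximum one on the unit sphere, and let $\gamma\downarrow0$ along a convergent subsequence. The limit $v$ is a nonzero seminorm satisfying (11) with $\gamma=0$ for all families (13). Taking $\beta=0$ shows that its kernel is invariant, so $v$ is a norm.

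By the theorems of Schur and Frobenius, the commutant of $\mathcal P$ is isomorphic to the reals, the complex numbers or the quaternions. Each of its elements has the form $aI+\Omega$ with $\Omega^2=-\omega^2I$. Averaging $v$ over the compact group of elements of modulus one preserves (11) and makes every such $e^{\Omega t}$ an isometry.

*Step 2: contact cones.* Every transition matrix has $v$-norm at most one. On each horizon the value one is attained: the set of transition matrices is compact, and a smaller maximum would give $\lambda<0$.

The dual norm $v^*$ is nondecreasing along solutions of $\dot p=-A(t)^\top p$. Thus there are solutions with $v^*(p)\equiv1$ on arbitrarily long intervals. Weak-* compactness of the signals gives one on $[0,\infty)$. Fix it, and define the cones
$$F(t)=\{y:p(t)^\top y=v(y)\}.$$

Use this signal in (13), with $\beta_i=1/N$. Along $\dot y=Cy$ we have $\frac d{dt}p^\top y=-\sum p^\top D_iy$. If $y(s)\in F(s)$ and $t\ge s$, then
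$$v(y(s))=p(t)^\top y(t)+\int_s^t\sum_ip^\top D_iy\le v(y(t))+\int_s^t\sum_iv(D_iy)\le v(y(s)).\tag{14}$$
Equality holds throughout. So $y(t)\in F(t)$ for all $t\ge s$, and $D_i(t)y(t)\in F(t)$ for almost all $t\ge s$.

The dimension of $E(t)=\operatorname{span}F(t)$ is therefore nondecreasing. After shifting time it is constant. Then the flow of $C$ maps $E:=E(0)$ onto $E(t)$, and $D_i(t)E(t)\subset E(t)$ almost everywhere.

Both $C-A_1$ and $A_i-A_1$ are linear combinations of the matrices $D_j$. The first fact shows that $E(t)$ is also transported by the flow of $A_1$, so $E(t)=e^{A_1t}E$. By the second fact and analyticity, $A_i-A_1$ preserves $e^{A_1t}E$ for every real $t$.

*Step 3: the subspaces only rotate.* Let $\mathcal B$ be the unital algebra of matrices preserving all the subspaces $e^{A_1t}E$. It contains each $A_i-A_1$. It is invariant under conjugation by $e^{A_1t}$, and so is its radical $\mathcal R$. Hence $\mathcal R\mathbb R^n$ is invariant under $\mathcal P$. This subspace is proper because $\mathcal R$ is nilpotent, so $\mathcal R=0$.

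Every derivation of a finite-dimensional semisimple real algebra is inner [16]. Thus some $B_1\in\mathcal B$ satisfies $[A_1,Y]=[B_1,Y]$ for all $Y\in\mathcal B$. The matrix $A_1-B_1$ commutes with $\mathcal B$, hence with $B_1$, with $A_1$ and with all of $\mathcal P$. Write it as $aI+\Omega$. Then $A-\Omega\in\mathcal B$ for every $A\in\mathcal P$. In particular, $A-\Omega$ preserves $E$, and $E(t)=e^{\Omega t}E$. Irreducibility gives $E+\Omega E=\mathbb R^n$.

*Step 4: the cone is constant in the rotating frame.* On $E$, consider the functional $q_t(y)=p(t)^\top e^{\Omega t}y$. It is bounded by $v$ and equals $v$ exactly on $e^{-\Omega t}F(t)$, which has nonempty interior in $E$.

Distinct linear functionals cannot both equal $v$ on the same open set. So only countably many functionals have this property. As $q_t$ is continuous in $t$, it is a constant $q$. Put
$$K=\{y\in E:q(y)=v(y)\}.$$

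Differentiating $q_t$ gives $q\circ(A(t)-\Omega)=0$ on $E$ for almost every $t$. Let $A_*$ be one such value of $A(t)$. Apply (13) to the constant signal $A_*$, with one $\beta_i$ equal to one. Then $C=(A_*+A_i)/2$ and $D_i=(A_*-A_i)/2$.

Since $e^{\Omega t}$ is a commuting isometry, (11) also holds along $\dot y=(C-\Omega)y$. For these solutions in $E$ we have $\frac d{dt}q(y)=-q(D_iy)$. The argument of (14), with $q$ in place of $p$, proves (12) for $A=A_i$. Convexity and the Lie product formula extend (12) to all of $\mathcal P$.

If $A_*\pm D\in\mathcal P$, then $\pm DK\subset K$. So $D$ vanishes on $E$, and hence on $E+\Omega E$. Thus $A_*$ is a vertex of the block, and is the image of a vertex of the original polytope. Finally, $A_*-\Omega$ is singular, and $A_*$ acts as $\Omega$ on its kernel. Therefore $\alpha(A_*)=0$, which proves (a).

*Step 5: sufficiency for boxes.* Let an irreducible box be ordered, with $A_*=A_0+\sum\epsilon_i\Delta_i$ and $\epsilon_i=\pm1$. Reversing one sign, or all signs, in (12) shows that $\epsilon_i\Delta_i$ and $e^{(A_0-\Omega)t}$ preserve $K$.

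For $y\in K$, the vectors $\epsilon_{i_1}\cdots\epsilon_{i_k}e^{-\Omega t}Wy$ therefore lie in $K$. By the Peano–Baker series, their integral is $e^{(A_*-\Omega)t}y$. Choose a linear functional $q$ with $q\ge\|\cdot\|$ on $K$. Then
$$\int\|e^{-\Omega t}Wy\|\,d\mu_t\le q(e^{(A_*-\Omega)t}y).$$
The group $e^{\Omega t}$ is bounded, $\Omega$ commutes with $W$, and $K\cup\Omega K$ spans $\mathbb R^n$ by irreducibility. Hence $\Lambda\le\alpha(A_*)\le\lambda$, and Theorem 2 completes the proof. ∎

**Remark 2.** The predictor (3) is more restricted still. Suppose that the polytope of Assumption 1 is irreducible and $\Lambda=\lambda(\mathcal P)$. Then the box $\mathcal Z\supset\mathcal P$ is lossless, and the signal in Step 2 can be taken in $\mathcal P$. So a vertex of $\mathcal Z$ equals $A_0+\sum\beta_i\Delta_i$ with convex weights $\beta_i$. This forces $\Delta_i=0$ whenever $\beta_i<1$. Hence at most one $\Delta_i$ is nonzero, as in the scalar example of [1].

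## VI. Prediction for lane keeping

Take the lateral vehicle model of [1] with constant speed and heading gain, and with an uncertain position gain. After rescaling time it becomes
$$\ddot y+2\zeta\dot y+(1+\rho\theta(t))y=d,\qquad|\theta|\le1,\quad\zeta,\rho>0.$$
The uncertainty has rank one. The $L_1$ norm of the nominal impulse response is $1/\rho^*$, where
$$\rho^*=\begin{cases}1,&\zeta\ge1,\\[2pt]\tanh\dfrac{\pi\zeta}{2\sqrt{1-\zeta^2}},&\zeta<1.\end{cases}$$
By Theorem 2 and Corollary 1, a recursive elementwise predictor with negative growth rate exists exactly when $\rho<\rho^*$. The predictor (3), centred at $\theta=0$, counts both vertices. By Theorem 1 it can be made ISS exactly when $\rho<\rho^*/2$.

For $\zeta>1$, let $-a$ and $-b$ be the nominal poles, so that $ab=1$. In the eigenbasis used in [1], the matrix $G$ of Theorem 1 is Hurwitz exactly when
$$\frac{2\rho}{|b-a|}\Big(\frac1a+\frac1b\Big)<1,\qquad\text{that is,}\qquad\rho<\tfrac12\sqrt{1-\zeta^{-2}}.$$
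This margin vanishes at critical damping. The coordinates $z=(y,\dot y+ay)$ instead give
$$G=\begin{bmatrix}-a&1\\2\rho&-b\end{bmatrix},$$
which attains the optimal threshold $1/2$ for all $\zeta\ge1$.

For $\zeta<1$, no constant real similarity makes the nominal matrix Metzler. The redundant coordinates of Theorem 1 still stabilize (3) for every $\rho<\rho^*/2$.

## VII. Conclusion

The best performance of the predictor of [1] over all linear coordinates has been expressed through a first-moment exponent and a set equation. For boxes of parameters, the exponent also gives the limit of all recursive elementwise predictors. An irreducible plant can be lossless only if it is ordered, and the converse has been proved for boxes.

Sufficient conditions for general polytopes, the least number of coordinates, and efficient computation of the exponent beyond rank one are not settled here. The lower bounds do not apply to predictors that retain the dependence between matrix entries.
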